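# A DIRECT PROOF OF MASTER-PYRAMID DOMINANCE FOR PERFECT SINGLE MACHINE SCHEDULING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with the non-preemptive scheduling of jobs with release dates and due dates on one machine. Briand and Ourari proved that, when all pyramids are perfect, the master-pyramid sequence is dominant for the number of tardy jobs. A short self-contained proof is given, which also covers nonnegative weights. It selects one occurrence of each on-time job by an explicit rule, and needs neither the pyramid theorem of Erschler *et al.*, nor job interchanges, nor an induction on deleted jobs. The argument further shows that, for the unweighted criterion, perfectness can be dropped if every top job fits in its own window.

**Keywords.** Single machine scheduling, tardy jobs, dominance conditions, master sequence.

**Mathematics Subject Classification.** 90B35.

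## 1. Introduction

An instance of the single machine scheduling problem (SMSP) is a finite set $V$ of jobs. Job $j$ has a processing time $p_j\ge 0$ and a window $[r_j,d_j]$, from its release date to its due date. A *feasible schedule* of $E\subseteq V$ is an ordering of $E$, together with starting times $s_j\ge r_j$ and completion times $C_j=s_j+p_j\le d_j$, such that $C_i\le s_j$ whenever $i$ precedes $j$. The set $E$ and the ordering are then also called *feasible*.

We study the minimization of the number of tardy jobs, $1|r_j|\sum U_j$, and its version $1|r_j|\sum w_jU_j$ with weights $w_j\geq 0$. Tardy jobs can be processed last, so the task is to find a feasible set of maximum size or weight.

Already deciding whether $V$ is feasible is NP-complete [7], which motivates the search for small families of sequences containing an optimum. Briand and Ourari [2] use the subsequences of a single sequence with repetitions, the master-pyramid sequence. Their main theorem [2, Theorem 5.3] states that this family contains an optimum when the instance is *perfect*. Our purpose is to prove it directly from the definitions.

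Section 2 reviews earlier work. Section 3 defines the master-pyramid sequence and records how it is sorted. Section 4 proves the theorem. Section 5, which is not needed for that proof, draws consequences for instances that are not perfect.

## 2. Related works

Tops and pyramids are due to Erschler *et al.* [6], whose pyramid theorem describes a dominant set of sequences when all jobs must be on time. Steiner and Stephenson [8] develop a general interchange theory for dominance in min-max problems with release dates. For tardy jobs, Dauzère-Pérès and Sevaux [4] use a master sequence from which an optimal sequence can be extracted. Detienne [5] also represents a job by several occurrences, of which at most one is selected. The viewpoint of selecting occurrences comes from these last two works.

The only earlier proof of the theorem known to us is that of Briand and Ourari [2]. It has two layers. First, the pyramid theorem, quoted from [6], is applied to the set of on-time jobs, which has its own tops and pyramids. Second, the tardy jobs are deleted one at a time, and a case analysis follows how tops vanish or appear and how the master-pyramid sequence changes.

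The proof below removes both layers. It uses only the tops of $V$, treats each on-time job independently, and yields the pyramid theorem as a by-product. Its feasibility test, Lemma 4.1, is an application of the classical critical-path argument (see, *e.g.*, Carlier [3]). The replacement of one job by another in Section 5 is in the spirit of the dominance rules used in branch-and-bound methods [1, 4].

## 3. The master-pyramid sequence

The definitions of this section are those of [2, 6].

**Definition 3.1.** A job $t$ is a *top* if no job $j$ has both $r_j>r_t$ and $d_j<d_t$.

No top window lies strictly inside another, so the tops can be numbered $t_1,\dots,t_m$ with
$$r_{t_1}\le\dots\le r_{t_m}\qquad\text{and}\qquad d_{t_1}\le\dots\le d_{t_m}.$$

**Definition 3.2.** The *pyramid* of $t_k$ is $P_k=\{j\in V: r_j<r_{t_k},\ d_j>d_{t_k}\}$. The instance is *perfect* if $r_i\ge r_j\Leftrightarrow d_i\le d_j$ whenever $i$ and $j$ lie in a common pyramid.

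Every non-top job lies in a pyramid, because a shortest window strictly inside its own is the window of a top.

Let $\alpha_k$ list the jobs of $P_k$ that lie in no earlier pyramid, by non-decreasing release date. Let $\beta_k$ list all the jobs of $P_k$, by non-decreasing due date. Ties are broken in any fixed way. The $k$th *block* and the *master-pyramid sequence* are
$$B_k=\alpha_k\prec t_k\prec\beta_k,\qquad \sigma_\Delta(V)=B_1\prec\dots\prec B_m .$$
A sequence of distinct jobs is *compatible* if it is a subsequence of $\sigma_\Delta(V)$. By construction, every job $j$ occurring in $B_k$ satisfies
$$r_j\le r_{t_k}\quad\text{and}\quad d_j\ge d_{t_k},\qquad\text{both strictly unless } j=t_k. \tag{3.1}$$

**Lemma 3.3.** *In any instance, the following hold for every job $j$.*

(a) *Every job occurring before the first occurrence of $j$ has release date at most $r_j$.*

(b) *Within any prefix $B_1\prec\dots\prec B_k$ containing $j$, every job occurring after the last occurrence of $j$ has due date at least $d_j$.*

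*Proof.* (a) The first occurrence of $j$ lies in some $\alpha_h\prec t_h$, which is sorted by release date. If $h>1$, then $r_j\ge r_{t_{h-1}}$, since either $j=t_h$, or $d_j>d_{t_{h-1}}$ and $j\notin P_{h-1}$. By (3.1), no release date in an earlier block exceeds $r_{t_{h-1}}$.

(b) The last occurrence of $j$ in the prefix lies in some $t_h\prec\beta_h$, which is sorted by due date. If $h<k$, then $d_j\le d_{t_{h+1}}$, since either $j=t_h$, or $r_j<r_{t_{h+1}}$ and $j\notin P_{h+1}$. By (3.1), no due date in a later block is below $d_{t_{h+1}}$. $\square$

## 4. A dominance theorem for the perfect SMSP

We first give a condition under which a feasible schedule can be reordered all at once.

**Lemma 4.1.** *Take a feasible schedule of $E$, with times $s_j$ and $C_j$. Let $\pi$ be an ordering of $E$ in which each job $j$ is preceded only by jobs with release date at most $s_j$, and followed only by jobs with due date at least $C_j$. Then $\pi$ is feasible.*

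*Proof.* Process the jobs in the order $\pi$, each as early as possible. Given $j$, let $i$ be the last job, up to and including $j$, that now starts at its release date (the first job does so). Then $j$ ends at $r_i+\sum_{h\in H}p_h$, where $H$ consists of the jobs of $\pi$ from $i$ to $j$ inclusive. By hypothesis, $r_i\le s_h$ and $C_h\le d_j$ for all $h\in H$. The original schedule therefore processes all of $H$ within $[r_i,d_j]$, so $r_i+\sum_{h\in H}p_h\le d_j$. $\square$

The theorem of Briand and Ourari can now be proved.

**Theorem 4.2.** *In a perfect SMSP, every feasible set $E\subseteq V$ has a feasible ordering compatible with $\sigma_\Delta(V)$. Hence the compatible sequences, followed by the remaining jobs, are dominant for $\sum U_j$ and for $\sum w_jU_j$ with nonnegative weights.*

*Proof.* Fix a feasible schedule of $E$. For a job $j\in E$, put
$$L=\{l\in E: d_l<C_j\},\qquad R=\{i\in E: r_i>s_j\}.$$
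It suffices to find an occurrence of $j$ in $\sigma_\Delta(V)$ with no job of $R$ before it and no job of $L$ after it. Indeed, keeping one such occurrence for each $j\in E$ gives a compatible ordering, which is feasible by Lemma 4.1.

Let $B_k$ be the last block containing a job of $L$, and call $B_1\prec\dots\prec B_k$ *the prefix*. If $L$ is empty, so is the prefix. No job of $L$ occurs after the prefix.

*Step 1: no job of $R$ occurs in the prefix.* Suppose that $i\in R$ occurs in $B_h$ with $h\le k$, and take $l\in L$ occurring in $B_k$. Since $C_l<C_j$ and $s_i>s_j$, the schedule processes $l$ before $j$ and $i$ after $j$. Together with (3.1), this gives
$$r_l\le s_j<r_i\le r_{t_h}\le r_{t_k},\qquad d_{t_h}\le d_{t_k}\le d_l<C_j\le d_i. \tag{4.1}$$
The first chain shows that $l\ne t_k$, so $l\in P_k$. The second shows that $i\ne t_h$, so $r_i<r_{t_h}$ by (3.1), and then $i\in P_k$ by (4.1). But $r_l<r_i$ and $d_l<d_i$, which contradicts perfectness.

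*Step 2: choice of the occurrence.* If $j$ occurs in the prefix, take its last occurrence there. No job of $R$ precedes it, by Step 1. No job of $L$ follows it, by Lemma 3.3(b) and $d_j\ge C_j$.

Otherwise, take the first occurrence of $j$. No job of $L$ follows it, since it lies after the prefix. No job of $R$ precedes it, by Lemma 3.3(a) and $r_j\le s_j$.

This proves the first assertion. The second follows by taking for $E$ the on-time jobs of an optimal solution. $\square$

As an illustration, take five jobs $t_1,t_2,1,2,3$ of unit length, with respective windows $[3,5]$, $[9,11]$, $[1,7]$, $[6,13]$, $[0,14]$. The instance is perfect, and
$$\sigma_\Delta(V)=(\underline{3}\prec 1\prec \underline{t_1}\prec \underline{1}\prec 3)\prec(\underline{2}\prec t_2\prec 2\prec 3).$$
The sequence $t_1\prec3\prec1\prec2$, with starting times $3,4,5,6$, is feasible but not compatible. The prefix is empty for jobs $t_1$ and $3$, and equals $B_1$ for jobs $1$ and $2$. The rule selects the underlined occurrences, which form the feasible sequence $3\prec t_1\prec1\prec2$.

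## 5. Dominance conditions without perfectness

In a feasible schedule, say that a job $j$ *straddles* a top $t$ of $V$ if $s_j<r_t$ and $d_t<C_j$. In that case $j$ is not a top. Moreover $t$ is not in the schedule, since it can neither precede nor follow $j$.

**Proposition 5.1.** *In any SMSP, if $E$ has a feasible schedule in which no job straddles a top of $V$, then $E$ has a feasible ordering compatible with $\sigma_\Delta(V)$.*

*Proof.* The proof of Theorem 4.2 uses perfectness only to rule out (4.1), and (4.1) implies that $j$ straddles $t_k$. $\square$

**Corollary 5.2.** *In any SMSP, every feasible set containing all the tops has a feasible ordering compatible with $\sigma_\Delta(V)$.*

*Proof.* A scheduled top cannot be straddled. $\square$

This gives [2, Theorem 5.2]. For $E=V$, it is the pyramid theorem of [6], in the form $\alpha_1\prec t_1\prec\beta_1\prec\cdots$ used in [2]. For the unweighted criterion more is true, and we have not found the following statement in the literature.

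**Theorem 5.3.** *Consider an SMSP, perfect or not, in which every top $t$ satisfies $r_t+p_t\le d_t$. Then some feasible set of maximum size has a feasible ordering compatible with $\sigma_\Delta(V)$.*

*Proof.* Among the feasible sets of maximum size, choose one with the most tops, and fix a feasible schedule of it. If a job $j$ straddles a top $t$, replace $j$ by $t$, started at $r_t$. Job $t$ is then on time and runs within the interval freed by $j$. The new feasible set has the same size and one more top, a contradiction. Hence Proposition 5.1 applies. $\square$

The hypothesis can always be met by discarding the jobs with $r_j+p_j>d_j$, which are necessarily tardy, before computing the tops.

Neither this hypothesis nor the absence of weights can be omitted. To see this, we give numerical values to the four-job interval structure of [2, Section 5].

| Job | $r_j$ | $d_j$ | $p_j$ |
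|---|---|---|---|
| $a$ | 1 | 7 | 1 |
| $b$ | 4 | 10 | 1 |
| $c$ | 0 | 11 | 7 |
| $t$ | 5 | 6 | 1 or 2 |

The only top is $t$, and $\sigma_\Delta(V)=c\prec a\prec b\prec t\prec a\prec b\prec c$. Placing $c$ before $a$ makes $a$ tardy, and placing $b$ before $c$ makes $c$ tardy. So the only feasible ordering of $\{a,b,c\}$ is $a\prec c\prec b$, which is not compatible. It forces $c$ to occupy $[2,9]$, so $V$ is infeasible.

If $p_t=2$, then $\{a,b,c\}$ is the unique feasible set of maximum size. If $p_t=1$, the top fits in its window, but $\{a,b,c\}$ is the unique optimum for the weights $w_a=w_b=w_c=2$ and $w_t=1$. In both cases, no compatible sequence lists an optimal set in a feasible order.

## Conclusion

For a perfect SMSP, dominance of the master-pyramid sequence comes from one observation. Each on-time job has an occurrence that separates the on-time jobs due before it ends from those released after it starts, and these occurrences form a feasible sequence.

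The same observation gives dominance for $\sum U_j$ in every instance whose tops fit in their windows. After the necessarily tardy jobs are discarded, an exact optimization over compatible sequences therefore returns the unweighted optimum, and not only an upper bound. This conclusion concerns the family of sequences; its encoding by the integer program of [2] has not been examined here.
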